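\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\tr}{tr}

\title{Designing Beyond the Data with Matched Pairs:\\ How Large a Screen Are $n$ Measurements Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best of $n$ random designs typically lies in about the top $1/n$ of the library they came from. We ask when their measurements let one construct a better design. We consider binary sequences with independent sites, and a property that is an unknown increasing function of a latent trait. Our main theorem concerns uniform libraries, exact measurements, and traits whose interactions lie in a known graph of bounded degree. For every such trait, a batch of $O(\log^2 n)$ designs reaches the top $n^{-1-\gamma}$ with high probability, where $\gamma>0$ depends only on the degree. Effect sizes are arbitrary, and the sequences may be as long as $\exp(n^{\gamma})$. The procedure uses exhaustive search. The key fact is that the $n^2$ pairs of a dataset reproduce comparisons inside sets too rare to contain a single example. For additive traits and length $\exp(n^{o(1)})$, we find the exact minimax exponent at each fixed mutation rate and attain it with a polynomial-time matching algorithm. For a uniform library the exponent is $2$. Lower bounds show that the optimal $\gamma$ is exponentially small in the degree, that a single design does not suffice even on a path, and that dense pairwise interactions on long sequences rule out any polynomial gain.
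\end{abstract}

\section{Introduction}

A design campaign often begins by measuring a random sample from a library of variants. The experimenter can then keep the best variant or ask a model to propose new ones. A natural measure of the model's value is the size of the random screen that would have found an equally good variant. Keeping the best of $n$ examples is worth a screen of size $n$. The model is useful if it is worth more.

Tagasovska, Gligorijevi\'c, Cho and Loukas \cite{propen} approach this task by \emph{matching}. Their method, PropEn, pairs examples with similar and better ones and learns the edits between them. They argue that this helps when data are scarce because $n$ examples give up to order $n^2$ pairs, and they ask whether the resulting designs can surpass the training set. Their theory describes the direction of one step and the likelihood of its output. It leaves open whether the pairs, which are strongly dependent, are really worth more than the examples.

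Kuba et al.\ \cite{fgm} also ask when offline design can beat its best example, and they identify a sparse interaction graph as useful structure. Their guarantee is an additive regret that decays as $n^{-1/2}$ and grows with the number of interactions. Such a bound can be weaker than what the best example already achieves, since a few large effects may hide the small ones that decide the order at the top. Moreover, an assay often reports an unknown monotone function of the underlying trait, a phenomenon known as global epistasis \cite{global}. Large effects then cannot simply be subtracted from the labels.

They do cancel, however, within a suitably matched pair. We turn this observation into guarantees that need no assumption on effect sizes and allow far more parameters than examples. Our contributions are the following.
\begin{itemize}
\item We prove a transfer lemma. Under bounded-degree interactions, a uniform dataset contains pairs that make the same edit as pairs inside any given set of probability $n^{-1-\gamma}$ (Section~\ref{sec:match}).
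\item We deduce that exact measurements and a small batch beat screening by a polynomial factor on \emph{every} landscape over a known bounded-degree graph (Theorem~\ref{thm:main}).
\item For additive traits we give an efficient algorithm with the optimal exponent. In a uniform library, $n$ exact measurements are worth a screen of size $n^2$, up to logarithmic factors in $n$ and the length (Theorems~\ref{thm:add} and~\ref{thm:lower}).
\item We show that neither the batch nor the degree bound can be dropped, and that our dependence on the degree is optimal up to a polynomial factor (Section~\ref{sec:limits}).
\end{itemize}

\section{Design from matched pairs}

\textbf{Problem setup.}
A design is a point of $\mathcal X=\{-1,1\}^d$, and its coordinates are called sites. The library is a distribution $p$ on $\mathcal X$, uniform unless stated otherwise. We observe independent examples $x_1,\dots,x_n\sim p$ with labels
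\[
y_i=\varphi(h(x_i)).
\]
Both the trait $h$ and the strictly increasing link $\varphi$ are unknown. The \emph{rank} of a design is the fraction of the library that beats it:
\[
R(x)=p\{x':h(x')>h(x)\}.
\]
A random screen needs $1/R(x)$ trials on average to improve on $x$. When $h$ has no ties and $2^d\gg n$, the best example has rank of order $1/n$.

Let $G$ be a graph on the sites with maximum degree at most $\Delta$, where $\Delta\ge1$. Write $\partial v$ for the neighbours of $v$, $N[v]=\partial v\cup\{v\}$, and $N[F]=\bigcup_{v\in F}N[v]$. The trait is \emph{$G$-local} if
\[
h(x)=\sum_{S\text{ a clique of }G}\hat h_S\,x^S,\qquad x^S=\prod_{v\in S}x_v,
\]
with arbitrary real coefficients. Examples include pairwise models on a contact map and NK landscapes with adjacent neighbourhoods \cite{nk}. Throughout,
\[
k=\Delta^2+1,\qquad \gamma=2^{-\Delta-17}k^{-2}.
\]

\subsection{Match pairs by their edit}\label{sec:match}

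Call $(z,z')$ \emph{parallel} to $(x,x')$ if $(z')^S-z^S=(x')^S-x^S$ for every clique $S$. Then $h(z')-h(z)=h(x')-h(x)$ for every $G$-local $h$. The labels of $z$ and $z'$ therefore tell us which of $x$ and $x'$ is better, even if neither was measured.

\begin{Lemma}[Transfer]\label{lem:transfer}
There are positive constants $L,\kappa,C,D_0$, depending only on $\Delta$, with the following property. Let $D\ge D_0$ be such that $2^de^{-D}$ is an integer, and put $K=\lceil Ce^{(1-8\gamma)D}\rceil$. Let $A\subseteq\mathcal X$ be a nonempty set determined by the sites in $F$. There is a randomized rule that selects a pair from $2K$ independent uniform examples, reading no labels and only the sites in $N[F]$, such that the following holds. For all $\lambda>0$ and all $B_1,\dots,B_L\subseteq A$ with
\[
p(B_i)\ge\max\{e^{-D},\lambda p(A)\},
\]
the selected pair is, with probability at least $\kappa\lambda^2$, parallel to a pair in $B_i\times B_j$ for some $i\ne j$.
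\end{Lemma}

The proof is in Appendix~\ref{app:transfer}. The sets are arbitrary and may coincide. Finding one member of a set of probability $e^{-D}$ takes about $e^D$ examples, while comparing two of its members takes polynomially fewer. The reason is that two sequences can be changed together wherever they agree on a whole neighbourhood. We show that these changes restore a fixed fraction of the missing entropy, both to the pair and to each sequence separately.

\subsection{Vote on the edits}

Each selected pair supplies an edit vector $\delta$ and an orientation $o\in\{-1,1\}$ that says which sequence is better. Ties are broken by a fair coin. As in the matched reconstruction objective of \cite{propen}, we average the oriented edits. Given $m$ pairs, set
\begin{equation}\label{eq:vote}
S_v=\sum_{i=1}^m o_i\delta_{i,v},\qquad \psi(t)=\max\Big\{-1,\min\Big\{1,\frac{t}{4\sqrt m}\Big\}\Big\}.
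\end{equation}

\begin{Lemma}[Voting]\label{lem:vote}
Let $(\delta_i,o_i)$ be independent copies of $(\delta,o)$, where $\delta$ has independent symmetric coordinates in $\{-1,0,1\}$. Let $w$ be a vector with $\mu_v:=\sign(w_v)\E[o\delta_v]\ge0$ for all $v$. For every set $U$ of coordinates, $\sum_{v\in U}w_v\psi(S_v)$ has mean at least
\[
\frac18\sum_{v\in U}|w_v|\min\{1,\mu_v\sqrt m\}
\]
and variance at most $\sum_{v\in U}w_v^2$.
\end{Lemma}

The proof is in Appendix~\ref{app:vote}. Rounding the votes to independent signs adds at most $\sum_Uw_v^2$ to the variance. Many weak votes can thus give a large gain when no individual effect is detectable.

\subsection{Design beyond the data}

\begin{Theorem}[Bounded-degree interactions]\label{thm:main}
Fix $\Delta\ge1$. Let $n\ge n_0(\Delta)$ and $\log d\le n^{\gamma}$, and let $p$ be uniform. There is a procedure that is given $G$, the examples and the order of their labels, and returns $O_\Delta(\log^2n)$ designs. For every $G$-local $h$ and every link $\varphi$, with probability at least $1-1/n$, one of these designs satisfies
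\[
R(\hat x)\le n^{-1-\gamma}.
\]
\end{Theorem}

The proof is in Appendix~\ref{app:main}. The procedure first draws a seed design that accounts for the largest effects. Lemma~\ref{lem:transfer} shows that the data leave only a few candidates for the region of good seeds. Either the seed is already good enough, or that region has many near ties, decided by small effects. In the second case Lemma~\ref{lem:transfer} supplies comparisons within the region, and a vote improves the seed.

\begin{Remark}
Measuring the batch identifies its best member. The theorem also covers larger alphabets with independent sites whose known letter frequencies are multiples of $2^{-r}$. Represent each letter by $r$ uniform bits, drawn conditionally on the letter. The resulting graph has degree less than $r(\Delta+1)$.
\end{Remark}

Without interactions, one design suffices and the exponent can be computed exactly. For $0<\rho\le1/2$, let $p_\rho$ be the library whose sites equal $+1$ independently with probability $\rho$, and define
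\[
\alpha(\rho)=\frac{2\log(1-\rho)}{\log\big(\rho^2+(1-\rho)^2\big)}\in(1,2].
\]
Thus $\alpha(1/2)=2$, and $\alpha(\rho)=1+\rho/2+O(\rho^2)$ as $\rho\to0$.

\begin{Theorem}[Additive traits]\label{thm:add}
Let $p=p_\rho$ and $h(x)=\langle w,x\rangle$. Allow noisy labels $y_i=\varphi(h(x_i)+\xi_i)$, where the $\xi_i$ are i.i.d., independent of the examples, and have variance $\tau^2\ge0$. Put $\Lambda=\log(nd)$. A polynomial-time algorithm, given $\rho$, the examples and the order of the labels, returns one design $\hat x$ such that, with probability at least $1-C/\Lambda^2$,
\[
p\big\{x:h(x)>h(\hat x)+C\tau/\Lambda\big\}\le C\Lambda^{32}\,n^{-\alpha(\rho)}.
\]
Here $C$ depends only on $\rho$. When $\tau=0$, the left side is $R(\hat x)$.
\end{Theorem}

The proof is in Appendix~\ref{app:add}. This algorithm fits no predictor. It matches examples that agree on a set of sites, adds the site with the strongest vote to that set, and repeats. A last vote fills in the other sites.

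\section{Limits of extrapolation}\label{sec:limits}

The following bounds apply to every method, including those that use the numerical labels and unlimited computation.

\begin{Theorem}\label{thm:lower}
Consider any method that returns $b$ designs from $n\ge2$ exact measurements. In each setting below, there are a trait and a link for which the conclusion holds.
\begin{enumerate}
\item[(a)] \emph{Additive traits.} If $p=p_\rho$ and $d\ge C_\rho\log(nb)$, then with probability at least $1/2$ every design has rank at least $c_\rho\,b^{-\log_2(1/\rho)}n^{-\alpha(\rho)}$.
\item[(b)] \emph{Degree $\Delta$.} If $p$ is uniform, $G$ is a disjoint union of cliques of size $\Delta+1$, and $d\ge C_\Delta\log(nb)$, then the conclusion of (a) holds with $\rho=2^{-\Delta-1}$.
\item[(c)] \emph{One design.} If $p$ is uniform, $G$ is a path, $b=1$ and $d\ge\log_2(8n)$, then with probability at least $0.49$ the design has rank at least $1/(16n)$.
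\item[(d)] \emph{Dense pairwise interactions.} Let $p$ be uniform, let the trait range over quadratic polynomials, and suppose $d\ge n^5$ and $b=n^{o(1)}$. For each fixed $\eta\in(0,1)$, with probability $1-o(1)$ every design has rank at least $n^{-1-\eta}$. This holds even when the link is known to be the identity.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:lower}. Table~\ref{tab} collects the resulting exponents.

\begin{table}[h]
\centering
\caption{Supremum of the exponents $a$ for which rank $n^{-a}$ can be guaranteed with probability tending to one. Measurements are exact, and the guarantee must hold for all polynomial lengths $d$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Trait & Library & Designs & Exponent\\
\midrule
Additive & uniform & $1$ or $n^{o(1)}$ & $2$\\
Additive & $p_\rho$ & $1$ or $n^{o(1)}$ & $\alpha(\rho)$\\
Known graph of degree $\Delta\ge2$ & uniform & $n^{o(1)}$ & $1+2^{-\Delta\pm O(\log\Delta)}$\\
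Known graph of degree $\Delta\ge2$ & uniform & $1$ & $1$\\
Arbitrary pairwise & uniform & $1$ or $n^{o(1)}$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Limitations.}
These results concern exponents. The constants and powers of logarithms are too large to give numerical guarantees for current experiments. Theorem~\ref{thm:main} needs exact comparisons and a known graph, and its first stage searches exhaustively over sparse models. We assume independent sites and impose no limit on the distance from a prescribed seed. The hard instances in (a)--(c) have widely separated effect sizes, and typical landscapes may allow larger gains. Finally, we analyse new matching procedures, not the trained network of \cite{propen}.

\section{Related work}

The closest works are PropEn \cite{propen}, which motivates both the question and the use of oriented pairs, and the functional graphical models of \cite{fgm}, which use the same clique decomposition. Lyu et al.\ \cite{lyu} bound the ranking error of an offline surrogate by a statistical term and a distribution-shift term. Qian et al.\ \cite{qian} derive guarantees from accuracy along the optimizer's trajectory. Learnable functions need not be optimizable from samples \cite{brs}, and Rosenfeld et al.\ \cite{dops} instead measure performance against a fresh sample. Averaging the best examples is known to help on a continuous quadratic basin \cite{meunier}. We know of no earlier guarantee of rank $n^{-1-\Omega(1)}$ for all additive traits with an unknown link, or for all bounded-degree traits.

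Optimization from ranks with \emph{chosen} queries was studied by Doerr and Winzen \cite{dw}, for whom geometrically decaying weights are also a hard case. Inferring unobserved comparisons from observed ones is central to the active learning theory of Kane et al.\ \cite{klmz}. Exact matching on a selected set of covariates appears in causal inference \cite{flame}.

Our proofs adapt several known ideas. The split into large and small effects follows the critical-index method \cite{servedio}. Accumulating weak votes is the mechanism of the boosting attack in \cite{ladder}. Our small-ball estimate is an elementary relative of the 123 theorem \cite{ay}. The transfer lemma uses Finner's inequality \cite{finner}, an energy increment as in weak regularity \cite{fk}, and the positivity of average agreement that underlies the Plotkin bound \cite{plotkin}.

\section{Conclusion}

The pairs in a dataset carry information about regions that none of its examples reach. For additive traits and a uniform library, this information is worth a screen of quadratic size, which gives a precise meaning to the $n^2$ heuristic behind matching. A polynomial gain survives all interactions on a known graph of bounded degree, provided a small batch may be submitted. The exact exponent at each degree, and a polynomial-time procedure for Theorem~\ref{thm:main}, remain open.

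\begin{thebibliography}{99}
\bibitem{propen} N. Tagasovska, V. Gligorijevi\'c, K. Cho, A. Loukas. Implicitly guided design with PropEn: Match your data to follow the gradient. arXiv:2405.18075, 2024.
\bibitem{fgm} J. G. Kuba, M. Uehara, P. Abbeel, S. Levine. Functional graphical models: Structure enables offline data-driven optimization. \emph{AISTATS}, 2024.
\bibitem{global} J. Otwinowski, D. McCandlish, J. Plotkin. Inferring the shape of global epistasis. \emph{PNAS}, 2018.
\bibitem{nk} S. Kauffman, E. Weinberger. The NK model of rugged fitness landscapes and its application to maturation of the immune response. \emph{J. Theor. Biol.}, 1989.
\bibitem{lyu} S.-H. Lyu et al. On the learnability of offline model-based optimization: A ranking perspective. arXiv:2603.04000, 2026.
\bibitem{qian} C. Qian, C.-G. Wang, R.-X. Tan, K. Xue. Rethinking learnability in offline data-driven optimization. arXiv:2609.01493, 2026.
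\bibitem{brs} E. Balkanski, A. Rubinstein, Y. Singer. The limitations of optimization from samples. \emph{J. ACM}, 2022.
\bibitem{dops} N. Rosenfeld, E. Balkanski, A. Globerson, Y. Singer. Learning to optimize combinatorial functions. \emph{ICML}, 2018.
\bibitem{meunier} L. Meunier, Y. Chevaleyre, J. Rapin, C. Royer, O. Teytaud. On averaging the best samples in evolutionary computation. \emph{PPSN}, 2020.
\bibitem{dw} B. Doerr, C. Winzen. Ranking-based black-box complexity. arXiv:1102.1140, 2011.
\bibitem{klmz} D. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. \emph{FOCS}, 2017.
\bibitem{flame} T. Wang et al. FLAME: A fast large-scale almost matching exactly approach to causal inference. \emph{JMLR}, 2021.
\bibitem{servedio} R. Servedio. Every linear threshold function has a low-weight approximator. \emph{Comput. Complexity}, 2007.
\bibitem{ladder} A. Blum, M. Hardt. The Ladder: A reliable leaderboard for machine learning competitions. \emph{ICML}, 2015.
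\bibitem{ay} N. Alon, R. Yuster. The 123 theorem and its extensions. \emph{J. Combin. Theory A}, 1995.
\bibitem{finner} H. Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.}, 1992.
\bibitem{fk} A. Frieze, R. Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 1999.
\bibitem{plotkin} M. Plotkin. Binary codes with specified minimum distance. \emph{IRE Trans. Inf. Theory}, 1960.
\end{thebibliography}

\appendix
\section{Deferred proofs}

Densities are taken with respect to uniform measure. Implied constants depend only on $\Delta$, or on $\rho$ in the additive case. Greedy colouring of the square of $G$ partitions the sites into $k$ \emph{classes}, possibly empty, such that sites in one class have disjoint closed neighbourhoods. Each site lies in at most $2^\Delta$ cliques.

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

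For a class $I$, define a Markov kernel $T_I$ on pairs. Independently for each $v\in I$ such that $x$ and $x'$ agree on $N[v]$, it replaces their common value at $v$ by a common uniform sign. A clique contains at most one such $v$. If it contains one, the two sequences agree on the clique before and after the change. Hence the output is parallel to the input.

Call a pair \emph{good} if it is parallel to a pair in $B_i\times B_j$ with $i\ne j$. Let $\pi$ be the average of the uniform laws on the $B_i$. Steps 1--4 construct a class $I$ and a measure $\nu_0\le T_I(\pi\otimes\pi)$ on good pairs, of mass at least a constant $\kappa_0>0$, such that
\begin{equation}\label{eq:flat}
\nu_0\text{ has density at most }e^{2(1-8\gamma)D}\text{ and marginal densities at most }e^{(1-8\gamma)D}.
\end{equation}
Put $\beta=128\gamma=2^{-\Delta-10}k^{-2}$.

We use the following concentration fact. Suppose variables $W_l$, each on a set of at most four points, are revealed along a filtration with conditional densities $q_l$. Let $\mathcal K=\sum_l\int q_l\log q_l$. Then, with probability $1-O(D^{-1/3})$,
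\begin{equation}\label{eq:mart}
\Big|\sum_l\log q_l(W_l)-\mathcal K\Big|\le(\mathcal K+D)^{2/3}.
\end{equation}
Indeed, $t\log^2t=O(t\log t-t+1)$ on $[0,4]$, so the difference is a martingale with predictable quadratic variation $O(\mathcal K)$. Stop it before the partial sums of $\mathcal K$ exceed $2^{j+1}D$. By Chebyshev's inequality, the probability that \eqref{eq:mart} fails and $2^jD\le\mathcal K+D<2^{j+1}D$ is $O((2^jD)^{-1/3})$. Now sum over $j\ge0$.

\paragraph{Step 1: locate the missing entropy.}
Draw $i$ uniformly, then a uniform subset $B\subseteq B_i$ with $p(B)=e^{-D}$, and then a uniform $X\in B$. Write $\omega=(i,B,X)$ and let $P$ be its law. Note that $X\sim\pi$.

For each class $I$, let $f_I$ be the conditional density, given $(i,B)$, of the sites of $X$ outside $I$. Finner's inequality \cite{finner} states that $\int\prod_jg_j^{1/r}\le\prod_j(\int g_j)^{1/r}$ for nonnegative functions on a product probability space, if $r\ge1$ and each coordinate enters at most $r$ of them. With $r=k-1$ it gives $\E\prod_If_I(X)^{1/(k-1)}\le e^D$. By Markov's inequality, $\min_If_I(X)\le(2e^D)^{1-1/k}$ with probability at least $1/2$. We can therefore fix a class $I$ for which
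\[
\ell:=\log f_I(X)\le(1-1/k)D+1
\]
with probability at least $1/(2k)$.

Reveal $(i,B)$, then the sites outside $I$, and then the sites of $I$ in a fixed order. Let $a_v$ be the conditional mean of $X_v$ just before it is revealed. The chain rule gives $D=\ell+\sum_{v\in I}\log(1+a_vX_v)$. Define
\[
\kl(a)=\tfrac{1+a}2\log(1+a)+\tfrac{1-a}2\log(1-a),\qquad E=\sum_{v\in I}\kl(a_v).
\]
The function $\kl$ is even, $\kl''\ge1$, and $a^2/2\le\kl(a)\le a^2$. Also $P(\ell<-D^{2/3})\le e^{-D^{2/3}}$. By \eqref{eq:mart}, for large $D$ there is an event $\mathcal A$ of probability at least $1/(3k)$ on which
\begin{equation}\label{eq:A}
\ell+E=D+O(D^{2/3}),\qquad D/(2k)\le E\le2D.
\end{equation}

\paragraph{Step 2: compute the entropy gain.}
Take independent copies $\omega,\omega'$, and let $(Z,Z')$ be the image of $(X,X')$ under $T_I$. Reveal $(i,B)$, $(i',B')$ and the sites outside $I$. Then reveal the quadruples $(X_v,X'_v,Z_v,Z'_v)$ in order. The set $M=\{v\in I:X_{\partial v}=X'_{\partial v}\}$ is known before the first quadruple. Sites outside $M$ are unchanged.

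For $v\in M$, write $a=a_v$ and $a'=a'_v$. The conditional means of $Z_v$ and $Z'_v$ are $\pm(a-a')/2$. By strong convexity, each has relative entropy at most
\[
\tfrac12\big(\kl(a)+\kl(a')\big)-\tfrac18(a+a')^2.
\]
For the pair, the kernel makes the common value uniform on the event of agreement. Its relative entropy is therefore
\[
\kl(a)+\kl(a')-\frac{1+aa'}2\kl\Big(\frac{a+a'}{1+aa'}\Big)\le\kl(a)+\kl(a')-\tfrac18(a+a')^2,
\]
where the subtracted terms vanish if $aa'=-1$. Put
\[
r=\sum_M\kl(a_v),\quad r'=\sum_M\kl(a'_v),\quad s=\sum_Ma_va'_v,\quad \Gamma=\frac{r+r'+2s}8.
\]
Since $\kl(a)\le a^2$, the sums $\mathcal K$ for $Z$, for $Z'$ and for $(Z,Z')$ are at most
\begin{equation}\label{eq:three}
E+\frac{r'-r}2-\Gamma,\qquad E'+\frac{r-r'}2-\Gamma,\qquad E+E'-\Gamma.
\end{equation}

\paragraph{Step 3: obtain all three gains at once.}
We show that, with probability at least a constant $2\kappa_0$,
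\begin{equation}\label{eq:sim}
\omega,\omega'\in\mathcal A,\quad i\ne i',\quad r,r'\ge\beta D,\quad|r-r'|\le\beta D/8,\quad s\ge-\beta D/4.
\end{equation}
Index vectors by $(v,b)$, where $v\in I$ and $b\in\{-1,1\}^{\partial v}$. Let $\mathbf e_{v,b}=\one\{X_{\partial v}=b\}$ and $\bar{\mathbf e}_{v,b}=2^{-|\partial v|}$. Define $\Phi=(\Phi_1,\Phi_2,\Phi_3)$ by
\[
\Phi_1=(\kl(a_v)\mathbf e_{v,b})_{v,b},\qquad\Phi_2=(a_v\mathbf e_{v,b})_{v,b},\qquad\Phi_3=\langle\Phi_1,\bar{\mathbf e}\rangle/\sqrt D.
\]
On $\mathcal A$ we have $\|\Phi_1\|^2\le2D$ and $\|\Phi\|\le4\sqrt D$.

Fix a small constant $\eta>0$ and start from $Q=P(\cdot\mid\mathcal A)$. Let $\bar\Phi$ and $\Sigma$ be the mean and covariance of $\Phi$ under $Q$. If $\Sigma$ has a unit eigenvector $u$ with eigenvalue above $\eta D$, multiply $Q$ by
\[
1\pm\langle\Phi-\bar\Phi,u\rangle/(8\sqrt D)\in[0,2].
\]
The result is a probability law with mean $\bar\Phi\pm\Sigma u/(8\sqrt D)$. For one choice of sign, $\|\bar\Phi\|^2$ grows by at least $\eta^2D/64$. After at most $1024/\eta^2$ such steps, we have a law $Q$ on $\mathcal A$ with
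\[
\|\Sigma\|_{\rm op}\le\eta D,\qquad Q\le C_\eta P,\qquad C_\eta=3k\,2^{1024/\eta^2}.
\]
For large $D$, the density of $X$ under $Q$ is at most $e^{2D}$. Let $\Sigma_1,\Sigma_2$ be the covariances of $\Phi_1,\Phi_2$, and for now draw $\omega,\omega'$ independently from $Q$.

The variable $s=\langle\Phi_2,\Phi'_2\rangle$ has mean $\|\bar\Phi_2\|^2\ge0$ and variance $2\bar\Phi_2^\top\Sigma_2\bar\Phi_2+\tr\Sigma_2^2=O(\eta D^2)$.

Next put $t=\langle\bar\Phi_1,\mathbf e\rangle\in[0,2D]$ and $\Xi=\mathbf e-\bar{\mathbf e}$. Since $r=\langle\Phi_1,\mathbf e'\rangle$,
\[
r-t'=\langle\Phi_1-\bar\Phi_1,\Xi'\rangle+\sqrt D(\Phi_3-\bar\Phi_3).
\]
The second term has mean square at most $\eta D^2$, and the first has mean square $\E_Q\Xi^\top\Sigma_1\Xi$. The sets $\partial v$ are disjoint, so Hoeffding's lemma gives $\E_p\exp\langle u,\Xi\rangle\le\exp(\|u\|^2/4)$. Averaging over a centred Gaussian $u$ with covariance $\Sigma_1/(\eta D)$ yields
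\[
\E_p\exp\Big(\frac{\Xi^\top\Sigma_1\Xi}{2\eta D}\Big)\le\det\Big(\mathrm{Id}-\frac{\Sigma_1}{2\eta D}\Big)^{-1/2}\le\exp\Big(\frac{\tr\Sigma_1}{2\eta D}\Big)\le e^{1/\eta}.
\]
Jensen's inequality and the density bound give $\E_Q\Xi^\top\Sigma_1\Xi\le2\eta D(2D+1/\eta)$. So for $D\ge1/\eta$, both $r-t'$ and $r'-t$ have mean square $O(\eta D^2)$.

To bound $\E_Qt$ from below, let $q_{v,b}=Q(X_{\partial v}=b)\ge(\bar\Phi_1)_{v,b}$. Superadditivity of relative entropy gives
\[
\sum_{v,b}\Big(q_{v,b}\log\frac{q_{v,b}}{\bar{\mathbf e}_{v,b}}-q_{v,b}+\bar{\mathbf e}_{v,b}\Big)\le2D.
\]
Each summand is nonnegative, and it is at least $2^{-\Delta-3}$ if $q_{v,b}\le\bar{\mathbf e}_{v,b}/2$. Put $\zeta=2^{-\Delta-6}/k$. At most $2^{\Delta+4}D$ indices have $q_{v,b}<\zeta$, and the entries of $\bar\Phi_1$ at these indices sum to at most $D/(4k)$. All its entries sum to at least $D/(2k)$. Hence
\[
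\E_Qt=\langle\bar\Phi_1,q\rangle\ge\zeta D/(4k)=4\beta D.
\]
It follows that $Q(t\ge2\beta D)\ge\beta$. Some interval of length $\beta D/32$ in $[2\beta D,\infty)$ therefore contains $t$ with probability at least $\beta^2/64$. It contains both $t$ and $t'$ with probability at least $2^{-12}\beta^4$.

By Chebyshev's inequality, we can choose $\eta$ so that $|r-t'|,|r'-t|\le\beta D/32$ and $s\ge-\beta D/4$, except with probability $2^{-14}\beta^4$. Then choose $L$ so that $(Q\otimes Q)(i=i')\le C_\eta/L\le2^{-14}\beta^4$. Now \eqref{eq:sim} has probability at least $2^{-13}\beta^4$ under $Q\otimes Q$. Under $P\otimes P$ its probability is at least $2\kappa_0:=2^{-13}\beta^4/C_\eta^2$.

\paragraph{Step 4: pass to densities.}
Return to $P\otimes P$. Let $W$ be $e^\ell$ times the product of the conditional densities of the $Z_v$, evaluated at their outcomes. Define $W'$ and $W''$ in the same way for $Z'$ and $(Z,Z')$, with initial factors $e^{\ell'}$ and $e^{\ell+\ell'}$. On \eqref{eq:sim} we have $\Gamma\ge3\beta D/16$. Recall that $8\gamma=\beta/16$. By \eqref{eq:mart}, \eqref{eq:A} and \eqref{eq:three}, for large $D$ the event
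\[
\mathcal E=\big\{i\ne i',\ \ W,W'\le e^{(1-8\gamma)D},\ \ W''\le e^{2(1-8\gamma)D}\big\}
\]
has probability at least $\kappa_0$. Let $\nu_0$ be the law of $(Z,Z')$ restricted to $\mathcal E$. Taking conditional expectations in reverse order gives $\E[\one\{Z=z\}/W]\le p(z)$. Hence $\PP(Z=z,\mathcal E)\le e^{(1-8\gamma)D}p(z)$. The same argument with $W'$ and $W''$ completes \eqref{eq:flat}.

\paragraph{Step 5: select a pair.}
Take $C=6/\kappa_0$, and let $p_A$ be uniform on $A$. The rule picks a class $I$ uniformly. Let $\nu$ be the density of $T_I(p_A\otimes p_A)$, let $\nu_1$ be its common marginal density, and set
\[
\tilde\nu(z,z')=\nu(z,z')\,\one\{\nu(z,z')\le K^2,\ \nu_1(z)\le K,\ \nu_1(z')\le K\}.
\]
Split the examples into $z_1,\dots,z_K$ and $z'_1,\dots,z'_K$. Mark each $(z_a,z'_b)$ independently with probability $\tilde\nu(z_a,z'_b)/(4K^2)$. Return the marked pair if there is exactly one, and $(z_1,z'_1)$ otherwise. The resampling operations at different sites of $I$ commute, and those outside $F$ preserve $p_A\otimes p_A$. So $\nu$ depends only on the sites in $N[F]$, as does the rule.

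With probability $1/k$ the rule picks the class from Step 1. Then $\nu\ge\lambda^2\nu_0$, because $p_A\ge\lambda\pi$. By Markov's inequality and \eqref{eq:flat}, the region removed in $\tilde\nu$ has $\nu_0$-mass at most $(\kappa_0/6)^2+2\kappa_0/6\le\kappa_0/2$. The good pairs thus have $\tilde\nu$-mass at least $\lambda^2\kappa_0/2$.

Given the values of one pair and its mark, the expected number of other marks is at most $(K^2+2K\cdot K)/(4K^2)=3/4$. A good pair is therefore the only marked pair with probability at least $\frac14\cdot\frac14\cdot\lambda^2\kappa_0/2$. The lemma follows with $\kappa=\kappa_0/(32k)$. \qed

\subsection{Proof of Lemma~\ref{lem:vote}}\label{app:vote}

By symmetry, consider $w_v>0$. The vote $o\delta_v$ is a mixture of the constant $1$, with weight $\mu_v$, and a symmetric variable in $\{-1,0,1\}$. So $S_v$ has the law of $T+S^0$, where $T\sim\mathrm{Bin}(m,\mu_v)$ and, given $T$, $S^0$ is symmetric with variance at most $m$. We have $\E\psi(S^0)=0$ and $\PP(|S^0|\le2\sqrt m\mid T)\ge3/4$. Hence
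\[
\E\psi(S_v)\ge\frac34\cdot\frac{\E\min\{T,2\sqrt m\}}{4\sqrt m}.
\]
If $\mu_v\sqrt m\le1$, then $\E\min\{T,2\sqrt m\}\ge\E T-\E T^2/(8\sqrt m)\ge\frac34m\mu_v$. Since $\E\min\{T,2\sqrt m\}$ increases with $\mu_v$, the bound on the mean follows in all cases.

For the variance, the law of the vector $o\delta$ is at most twice the law of $\delta$, because $\delta$ and $-\delta$ have the same law. Fix all pairs but one. The conditional variance of the sum is at most twice its variance under the product law of $\delta$. It is thus at most $2\sum_Uw_v^2/(16m)$, by the Lipschitz constant of $\psi$. The Efron--Stein inequality finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Add irrelevant uniform sites if necessary, so that $d\ge n$. Put
\[
\Lambda=\log n,\quad\eps=n^{-1-2\gamma},\quad s_1=\lceil\Lambda^2\rceil,\quad s_2=s_1+\lceil\Lambda^{54}\rceil,\quad m=\lceil\Lambda^{178}\rceil.
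\]
Let $e^{-D}$ be the largest power of two not exceeding $n^{-1-3\gamma}$. In Lemma~\ref{lem:transfer}, $K=O(n^{1-5\gamma})$. A \emph{block} is a set of $2K$ fresh examples.

We describe a run that uses $\lceil n^{2\gamma}\rceil+m$ blocks and returns two designs. We show that with probability $\Omega(1/\Lambda)$ one of them has rank $O(\Lambda\eps)\le n^{-1-\gamma}$. The dataset has room for $O(\Lambda^2)$ independent runs, and these give the theorem.

\paragraph{The procedure.}
For a function $u$ on $\mathcal X$, let $q(u)$ be the largest $q$ with $p(u\ge q)\ge\eps$. Then $p(u>q(u))<\eps$. Let $t(u)$ be the first term $t$ of $q(u),q(u)-2,\dots$ for which
\[
p(u\ge t-2)\le2p(u\ge t).
\]
The probability can double at most $\log_2(1/\eps)$ times, so $t(u)-2\ge q(u)-4\Lambda$. Set
\[
B(u)=\{u\ge t(u)\},\qquad A(u)=\{u\ge t(u)-1\}.
\]
The \emph{level} of $u$ is the integer $j\in[0,\log_2(1/\eps)]$ with $2^{-j-1}<p(B(u))\le2^{-j}$. A family at level $j$ is \emph{separated} if any two of its sets $A(u)$ intersect in probability at most $2^{-j}/(4L)$. A function $u$ is \emph{compatible} if no two examples in the first $\lceil n^{2\gamma}\rceil$ blocks have $y\le y'$ and $u(x)>u(x')+1$.

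\begin{enumerate}
\item \emph{Draw a seed.} Choose $s\in\{s_1,s_2\}$ and a level $j$ uniformly. Form a maximal separated family of compatible $G$-local functions at level $j$, each depending on at most $(\Delta+1)s$ sites. Choose a uniform member $\hat u$, or take $\hat u=0$ if there is none. Draw $x^0$ uniformly from $\hat A=A(\hat u)$.
\item \emph{Edit the seed.} Choose a uniform class, and keep each of its sites independently with probability $\Lambda^{-3}$ to obtain a set $V$. Apply the rule of Lemma~\ref{lem:transfer} for $\hat A$ to each of the remaining $m$ blocks. For a selected pair $(z,z')$, let $o$ be the sign of $h(z')-h(z)$, with ties broken by a coin, and put
\[
\delta_v=\one\{z_{\partial v}=z'_{\partial v}=x^0_{\partial v}\}\,(z'_v-z_v)/2\qquad(v\in V).
\]
Form $\hat x$ from $x^0$ by replacing the sites in $V$ with independent signs of means $\psi(S_v)$. Return $x^0$ and $\hat x$.
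\end{enumerate}

\paragraph{Step 1: the family is small.}
Fix a separated family $u_1,\dots,u_L$ of $G$-local functions at level $j$. Let $B_a=B(u_a)\setminus\bigcup_{b\ne a}A(u_b)$. Then $p(B_a)\ge2^{-j-2}\ge\eps/4$, and the union of the $B_a$ has probability at most $L2^{-j}$. By Lemma~\ref{lem:transfer} with $\lambda=1/(4L)$, each block contains, with probability $\Omega(1)$, a pair parallel to some $(x,x')\in B_a\times B_b$ with $a\ne b$. For such a pair,
\[
u_a(x)>u_a(x')+1,\qquad u_b(x')>u_b(x)+1.
\]
Whatever the labels are, $u_a$ or $u_b$ is then incompatible.

The event that no block contains such a pair has probability $\exp(-\Omega(n^{2\gamma}))$. It depends on the family only through the sets $A(u_a)$ and $B(u_a)$. Each of these is a halfspace in $O(s)$ monomials on $O(s)$ sites. By the Sauer--Shelah lemma there are at most $\exp(O(s\log d+s^2))$ such sets. Since $\log d\le n^\gamma$, a union bound shows that with probability $1-o(1)$ every family available to the procedure has fewer than $L$ members.

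Suppose a fixed $G$-local function $u^*$ on at most $(\Delta+1)s$ sites is compatible with probability $1-o(1)$, and let $j$ be its level. By maximality, $A(u^*)$ meets the set $A(u)$ of some member of the family at that level in probability more than $2^{-j}/(4L)$. Such a set satisfies $2^{-j-1}<p(A(u))\le2^{1-j}$. So with probability $\Omega(1/\Lambda)$ the run chooses this $s$ and obtains
\begin{equation}\label{eq:seed}
p\big(A(u^*)\mid\hat A\big)\ge\frac1{8L},\qquad p(\hat A)\ge\frac12p(B(u^*)).
\end{equation}
We choose $u^*$ below as a function of $h$, and condition on a $\hat u$ for which \eqref{eq:seed} holds.

\paragraph{Step 2: separate large and small effects.}
Absorb the constant term of $h$ into the link. Let $b_1\ge b_2\ge\cdots$ be the absolute values of the other coefficients, padded with zeros. Let $h_s$ be the sum of the first $s$ terms, and put $\sigma_s^2=\sum_{l>s}b_l^2$.

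If $\sigma_{s_2}=0$, take $s=s_2$ and let $u^*$ be a positive multiple of $h$ whose distinct values differ by more than $4\Lambda$. It is compatible, and $A(u^*)=\{u^*\ge q(u^*)\}$. Every member of this set has rank below $\eps$, so \eqref{eq:seed} finishes this case.

Assume now that $\sigma_{s_2}>0$. For a choice of $s\in\{s_1,s_2\}$ made below, let $u^*=h_s/(2\Lambda\sigma_s)$, $q=q(u^*)$ and $t=t(u^*)$. Call $x$ \emph{typical} if $|h(x)-h_s(x)|\le\Lambda\sigma_s$. The squared one-site oscillations of $h-h_s$ sum to at most $2^{\Delta+2}(\Delta+1)\sigma_s^2$. By McDiarmid's inequality, the atypical points have probability $e^{-\Omega(\Lambda^2)}\le n^{-3}$. If all examples are typical then $u^*$ is compatible, so Step 1 applies.

Given \eqref{eq:seed}, the seed is typical and lies in $A(u^*)$ with probability at least $1/(9L)$. Any typical point that beats it then has $u^*\ge t-2$. Hence $R(x^0)\le2p(B(u^*))+n^{-3}$, and we are done whenever
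\begin{equation}\label{eq:done}
p(B(u^*))\le\Lambda\eps.
\end{equation}

\paragraph{Step 3: the case $\sigma_{s_2}\le b_{s_1}/\Lambda^3$.}
Take $s=s_2$, and put $q'=2\Lambda\sigma_sq$. Since $8\Lambda^2\sigma_s\le b_{s_1}$,
\[
B(u^*)\subseteq\{h_s\ge q'-b_{s_1}\},\qquad p(h_s>q')<\eps.
\]
The first $s_1$ monomials cover a set of $l=\Omega(\Lambda^2)$ sites in a single class. At each such site $v$, the coefficient of $x_v$ in $h_s$ is a function of $x_{\partial v}$ with a Fourier coefficient of modulus at least $b_{s_1}$. So we can fix a pattern on $N[v]$ at which flipping $v$ raises $h_s$ by at least $2b_{s_1}$.

These patterns occur independently under $p$. Outside a set of probability $e^{-\Omega(\Lambda^2)}$, at least $2^{-\Delta-2}l$ of them occur. From a point of $B(u^*)$, each corresponding flip leads into $\{h_s>q'\}$, and each point there is reached by at most $l$ flips. Double counting gives $p(B(u^*))\le2^{\Delta+2}\eps+e^{-\Omega(\Lambda^2)}$, which implies \eqref{eq:done}.

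\paragraph{Step 4: otherwise, many small effects are available.}
Suppose $\sigma_{s_2}>b_{s_1}/\Lambda^3$. Take $s=s_1$, write $\sigma=\sigma_{s_1}$, and assume that \eqref{eq:done} fails. There is a $\theta\in[\sigma\Lambda^{-27},\sigma]$ with
\begin{equation}\label{eq:theta}
\sum_{l>s_1}\min\{b_l^2,\theta^2\}\ge\Lambda^7\theta\sigma.
\end{equation}
If $b_{s_1}\le\sigma\Lambda^{-7}$, take $\theta=\sigma\Lambda^{-7}$, so that the sum equals $\sigma^2$. Otherwise take $\theta=\sigma\Lambda^{-27}$. Then $b_l\le\sigma/\sqrt{s_2-s_1}\le\theta$ for $l>s_2$, so the sum is at least $\sigma_{s_2}^2>\sigma^2\Lambda^{-20}$.

Let $F$ be the set of $O(\Lambda^2)$ sites on which $u^*$ or $\hat u$ depends. Let $w_v$ be the coefficient of $x_v$ in $h$, evaluated at $x^0_{\partial v}$. We claim that with probability $\Omega(1)$ the seed is typical and lies in $A(u^*)$, and also
\begin{equation}\label{eq:V}
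N[V]\cap N[F]=\emptyset,\quad\sum_Vw_v^2\le2^\Delta\sigma^2,\quad\Big|\sum_Vw_vx_v^0\Big|\le\Lambda\sigma,\quad\sum_V\min\{w_v^2,\theta^2\}\ge2\Lambda^3\theta\sigma.
\end{equation}

Give each site the weight $\max_{S\ni v}\min\{\hat h_S^2,\theta^2\}$. By \eqref{eq:theta}, the total weight is at least $2^{-\Delta}\Lambda^7\theta\sigma$. The $O(\Lambda^2)$ sites within distance two of $F$ carry weight $O(\Lambda^2\theta^2)$. So in some class the remaining sites, which form a set $V_0$, carry weight $\Omega(\Lambda^7\theta\sigma)$. The run chooses this class with probability $1/k$, independently of $x^0$. Given this choice, it suffices to check that \eqref{eq:V} holds with probability $1-o(1)$.

First, $V\subseteq V_0$ with probability $1-O(1/\Lambda)$. This gives the first condition. It also gives the second, by Cauchy--Schwarz, since no monomial of $h_{s_1}$ meets $V_0$ and no clique meets it twice. The seed is uniform on the disjoint sets $N[v]$, $v\in V_0$, so the third condition follows from Chebyshev's inequality. Finally, each $v\in V_0$ has $|w_v|\ge\max_{S\ni v}|\hat h_S|$ with probability at least $2^{-\Delta}$. The variables $\one\{v\in V\}\min\{w_v^2,\theta^2\}$, $v\in V_0$, are independent and lie in $[0,\theta^2]$. Their sum has mean $\Omega(\Lambda^4\theta\sigma)$, and $\sigma\ge\theta$. Chebyshev's inequality gives the fourth condition.

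From now on, fix $x^0$ and $V$ as in the claim.

\paragraph{Step 5: the selected pairs are often nearly tied.}
Since \eqref{eq:done} fails, $p(\hat A)\ge\Lambda\eps/2$. By \eqref{eq:seed}, the typical points with $t-1\le u^*\le q$ form at least a fraction $1/(9L)$ of $\hat A$. Their values of $h$ lie in an interval of length $10\Lambda^2\sigma$. Hence there is a set $B^\circ\subseteq\hat A$, of relative measure $\Omega(\theta/(\Lambda^2\sigma))=\Omega(\Lambda^{-29})$, on which $h$ varies by less than $\theta$. It satisfies $p(B^\circ)\ge e^{-D}$.

Apply Lemma~\ref{lem:transfer} with $B_1=\dots=B_L=B^\circ$. For a selected pair, $Y=h(z')-h(z)$ satisfies
\begin{equation}\label{eq:tie}
\PP(|Y|<\theta)=\Omega(\Lambda^{-58}).
\end{equation}
The procedure does not need to know $B^\circ$, because the selection rule depends only on $\hat A$.

\paragraph{Step 6: the vote improves the seed.}
The rule reads no site of $N[V]$. On those sites the selected pair is therefore uniform and independent of the rest. In particular, the $\delta_v$ are independent and symmetric. Exchanging $z_v$ and $z'_v$ when $\delta_v\ne0$ preserves the law of the pair. It negates $\delta_v$, leaves the other edits unchanged, and replaces $Y$ by $Y-4w_v\delta_v$. Since $o$ is monotone in $Y$, we get $\mu_v=\sign(w_v)\E[o\delta_v]\ge0$. We claim that
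\begin{equation}\label{eq:gain}
\sum_V|w_v|\min\{1,\mu_v\sqrt m\}\ge\Lambda^3\sigma.
\end{equation}

Let $U=\{v\in V:\mu_v\sqrt m<1\}$. The claim is clear if $\sum_{V\setminus U}|w_v|\ge\Lambda^3\sigma$. Otherwise \eqref{eq:V} and $\min\{w_v^2,\theta^2\}\le\theta|w_v|$ give $\sum_U\min\{w_v^2,\theta^2\}\ge\Lambda^3\theta^2$. We can then partition $U$ into $\Omega(\Lambda^3)$ groups $U_a$, each with $\sum_{U_a}w_v^2\ge4^{\Delta+1}\theta^2$.

The sums $Y_a=\sum_{U_a}w_v\delta_v$ are independent and symmetric. They satisfy
\[
\E Y_a^2\ge\tfrac124^{-\Delta}\sum_{U_a}w_v^2\ge2\theta^2,\qquad\E Y_a^4\le3\Big(\sum_{U_a}w_v^2\Big)^2.
\]
The Paley--Zygmund inequality gives $\PP(Y_a\ge\theta)=\Omega(1)$. So, except with probability $e^{-\Omega(\Lambda^3)}$, one group has $Y_a\ge\theta$ and another has $Y_a\le-\theta$.

Let $o^a$ be the orientation after the exchange is made at all sites of $U_a$, with the same tie-breaking coin. Then
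\[
\E[oY_a]=\E\big[\tfrac12(o-o^a)Y_a\big],
\]
and the last integrand is nonnegative. It is at least $\theta$ when $|Y|<\theta$ and $oY_a\ge\theta$, since the exchange then reverses the orientation. Summing over the groups and using \eqref{eq:tie},
\[
\sum_U|w_v|\mu_v\ge\theta\big(\PP(|Y|<\theta)-e^{-\Omega(\Lambda^3)}\big)=\Omega(\sigma\Lambda^{-85}).
\]
As $\sqrt m\ge\Lambda^{89}$, this proves \eqref{eq:gain}.

No two sites of $V$ are adjacent, so $h(\hat x)-h(x^0)=\sum_Vw_v(\hat x_v-x_v^0)$. By Lemma~\ref{lem:vote}, \eqref{eq:V}, \eqref{eq:gain} and Chebyshev's inequality, this exceeds $\Lambda^3\sigma/10$ with probability $1-o(1)$. The seed satisfies $h(x^0)\ge2\Lambda\sigma q-9\Lambda^2\sigma$. All but a fraction $\eps+n^{-3}$ of the library satisfies $h\le2\Lambda\sigma q+\Lambda\sigma$. Therefore $R(\hat x)\le\eps+n^{-3}$. In every case the run succeeds with probability $\Omega(1/\Lambda)$. \qed

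\subsection{Proof of Theorem~\ref{thm:add}}\label{app:add}

Write $\alpha=\alpha(\rho)$ and $\chi=\rho^2+(1-\rho)^2$. For a large constant $C_0$, put
\[
m=\lceil\Lambda^{14}\rceil,\qquad K=\lfloor n/\Lambda^{16}\rfloor,\qquad J=\Big\lfloor\frac{2\log(K/C_0)}{\log(1/\chi)}\Big\rfloor.
\]
We may assume that $\Lambda$ and $K$ are large, since otherwise the statement is trivial. Then $J=O(\Lambda)$ and $(1-\rho)^J=O(\Lambda^{32}n^{-\alpha})$.

\paragraph{The algorithm.}
A \emph{round} on a set $H$ of sites takes $4m$ fresh groups of $K$ examples. From each group it selects the first pair that agrees on $H$, if there is one. It keeps the first $m$ selected pairs and computes the votes \eqref{eq:vote} with $\delta=(z'-z)/2$. If fewer pairs are found, the algorithm returns an arbitrary design.

Start from $H=\emptyset$. While $|H|<\min\{J,d\}$, perform a round and find the site $v\notin H$ with the largest $|S_v|$. If $|S_v|\ge m/\Lambda^3$, add $v$ to $H$ and set $\hat x_v=\sign(S_v)$. Otherwise leave the loop.

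Then perform one more round. For $v\notin H$, draw independent signs $\tilde x_v$ with means $2\rho-1+2\rho\psi(S_v)$. Set $\hat x_v=\sign(S_v)$ if $|S_v|\ge\Lambda\sqrt m$, and $\hat x_v=\tilde x_v$ otherwise. At most $4mK(J+1)\le n$ examples are used.

\paragraph{Step 1: there are enough pairs.}
Let $Z$ count the pairs of one group that agree on $H$. Then $\E Z=\binom K2\chi^{|H|}\ge C_0^2/4$. Three examples agree on $H$ with probability at most $\chi^{3|H|/2}$, so $\operatorname{Var}Z\le\E Z+O((\E Z)^{3/2})$. Hence $\PP(Z>0)\ge1/2$ for large $C_0$, and a round finds $m$ pairs except with probability $e^{-m/2}$.

The selection reads only $H$. The other sites and the noise of the selected examples therefore keep their product law. By Hoeffding's inequality, except with probability $2d(J+1)e^{-\Lambda^2/2}$, all rounds and sites satisfy
\begin{equation}\label{eq:acc}
|S_v-\E S_v|<\Lambda\sqrt m\le m\Lambda^{-6},
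\end{equation}
where the expectation is conditional on the earlier rounds.

\paragraph{Step 2: votes reflect effect sizes.}
In a given round, put $s^2=\sum_{v\notin H}w_v^2$ and $\sigma^2=s^2+\tau^2$. Suppose $\sigma>0$. The orientation is the sign of $\sum_{v\notin H}w_v\delta_v+(\xi'-\xi)/2$. Let $Y$ be this sum with any of its sites omitted, and put $\Psi(t)=\E\sign(t+Y)$. The function $\Psi$ is odd and nondecreasing.

We can write $Y=W-W'$, with $W,W'$ i.i.d.\ of variance at most $\sigma^2$. For $0<t\le\sigma$, cover $[\E W-2\sigma,\E W+2\sigma]$ by at most $5\sigma/t$ disjoint half-open intervals of length $t$. The Chebyshev and Cauchy--Schwarz inequalities give
\[
\Psi(t)\ge\PP(|Y|<t)\ge(3/4)^2\,t/(5\sigma).
\]
Omitting one site $v$, we obtain
\begin{equation}\label{eq:mu}
\mu_v=(1-\chi)\Psi(|w_v|)=\Omega(|w_v|/\sigma).
\end{equation}
Thus $\E S_v=m\mu_v\sign(w_v)$ with $\mu_v\ge0$, and this also holds trivially if $\sigma=0$. By \eqref{eq:acc}, every site that is set to $\sign(S_v)$ receives its optimal value. If $\sigma=0$ in some round, the design is therefore optimal, so assume that this does not happen.

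Suppose $v$ is added to $H$, and let $u\notin H$ have the largest $|w_u|$ in that round. If $u\ne v$, omit both sites from $Y$. Direct expansion gives
\[
\frac{\mu_u-\mu_v}{1-\chi}=\chi\big(\Psi(|w_u|)-\Psi(|w_v|)\big)+(1-\chi)\Psi(|w_u|-|w_v|).
\]
By \eqref{eq:acc}, $\mu_u-\mu_v\le2\Lambda^{-6}$. Hence $|w_u|-|w_v|=O(\sigma\Lambda^{-6})$.

Now omit only $v$, and condition on the noise. If $s\ge2|w_u|$, the Berry--Esseen theorem gives $\mu_v\le\PP(|Y|\le|w_u|)=O(|w_u|/s)$. Otherwise this bound is trivial. Since $\mu_v\ge\Lambda^{-3}/2$, we get $s=O(\Lambda^3|w_u|)$. Combining the two estimates yields
\begin{equation}\label{eq:dom}
\sigma=O(\Lambda^3|w_v|+\tau).
\end{equation}
As $\sigma$ only decreases, its value in the last round satisfies \eqref{eq:dom} for every $v\in H$.

\paragraph{Step 3: analyse the last vote.}
Fix a set $U$ of sites outside $H$, determined before the last round, and let $s_U^2=\sum_Uw_v^2$. Lemma~\ref{lem:vote} and Chebyshev's inequality control $\sum_Uw_v\tilde x_v$ to within $\Lambda s_U$, with probability $1-O(\Lambda^{-2})$. On \eqref{eq:acc}, replacing $\tilde x$ by $\hat x$ can only increase this sum. Hoeffding's inequality controls the same sum for a library member. So with probability $1-O(\Lambda^{-2})$, all but a fraction $e^{-\Lambda^2/2}$ of the library satisfies
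\begin{equation}\label{eq:adv}
\sum_Uw_v(x_v-\hat x_v)\le2\Lambda s_U-\frac\rho4\sum_U|w_v|\min\{1,\mu_v\sqrt m\}.
\end{equation}

Suppose first that $|H|=J$. Take $U=\{v\notin H:\mu_v\sqrt m<2\Lambda\}$. By \eqref{eq:acc}, $\hat x$ is optimal at every site outside $U$. By \eqref{eq:mu}, the right side of \eqref{eq:adv} is at most
\[
2\Lambda s_U-\Omega(\Lambda^6s_U^2/\sigma)\le O(\sigma\Lambda^{-4}).
\]
A competitor that differs from $\hat x$ at some $v\in H$ loses $2|w_v|$ there. By \eqref{eq:dom}, its total advantage is then at most $O(\tau/\Lambda)$. The competitors that agree with $\hat x$ on $H$ have probability at most $(1-\rho)^J$. This proves the bound in the first case.

If $H$ contains all sites, the design is optimal. In the remaining case, the loop ended because every vote was small. Then $\mu_v\le2\Lambda^{-3}$, and so $|w_v|=O(\sigma\Lambda^{-3})$, for all $v\notin H$. With \eqref{eq:mu} this gives $\min\{1,\mu_v\sqrt m\}=\Omega(\Lambda^3|w_v|/\sigma)$. Take $U$ to be the complement of $H$. The right side of \eqref{eq:adv} is at most $2\Lambda s-\Omega(\Lambda^3s^2/\sigma)$. This is negative if $s>\tau$, and at most $O(\tau/\Lambda)$ if $s\le\tau$. Since $\hat x$ is optimal on $H$, the bound follows. \qed

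\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We draw the trait and the link at random. A fixed hard instance then exists by averaging.

\paragraph{An unknown link hides small effects.}
Let $h=h_0+\eta r$, where $r$ ranges over a finite family of functions and $\eta>0$ is small. Place one threshold below $\min h_0$ and one between each two consecutive values of $h_0$. Call these thresholds $t_l$, and set
\[
\varphi(t)=t+\sum_lU_l\one\{t>t_l\},
\]
with $U_l$ independent and uniform on $[0,1]$. For small $\eta$, the labels are $y_i=\varphi(h_0(x_i))+\eta r(x_i)$.

Call the examples \emph{unmatched} if any two with the same value of $h_0$ also have the same value of every $r$ in the family. Condition on unmatched examples. The values of $\varphi$ at the distinct observed values of $h_0$ have a joint density, and $r$ only translates this vector by $O(\eta)$. Translation is continuous in $L^1$, and there are finitely many datasets. So as $\eta\to0$, the conditional law of the labels converges in total variation, uniformly, to a law that does not depend on $r$.

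\paragraph{Parts (a) and (b).}
Let $\chi=\rho^2+(1-\rho)^2$, let $J$ be the least integer with $n^2\chi^J\le1/4$, and put $l=\lceil\log_2(4b)\rceil$. Take
\[
h_0(x)=-\sum_{v\le J}2^{-v}x_v,\qquad r(x)=\sum_{v=J+1}^{J+l}w_vx_v,
\]
with uniform signs $w_v$. With probability at least $7/8$, no two examples agree on the first $J$ sites, and the examples are then unmatched. In that case the batch contains the pattern $w$ with probability at most $1/4+o(1)$ as $\eta\to0$. If it does not, every design is beaten by all maximizers of $h$. These have probability at least
\[
(1-\rho)^J\rho^l\ge c_\rho\,n^{-\alpha(\rho)}b^{-\log_2(1/\rho)}.
\]
This proves (a). For (b), replace each site by a clique, read as $+1$ exactly when all its $\Delta+1$ sites equal $+1$. These readings are independent with $\rho=2^{-\Delta-1}$, and the same argument applies.

\paragraph{Part (c).}
Let $J=\lceil\log_2(8n)\rceil$. Take $r(x)=\pm x_1$ with a uniform sign, and
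\[
h_0(x)=4J\sum_{v<J}2^vx_vx_{v+1}+\Big((J-1)x_1-\sum_{v=2}^Jx_v\Big).
\]
The first sum determines $(x_1,\dots,x_J)$ up to a global sign, and its gaps exceed the range of the bracket. The bracket is odd and vanishes only on the two constant strings. So the only tie among strings of length $J$ is between these two, and they maximize $h_0$.

Both occur in the data with probability at most $(n2^{-J})^2\le1/64$. Otherwise the examples are unmatched, and the design has the wrong first site with probability $1/2-o(1)$ as $\eta\to0$. It is then not a maximizer, so its rank is at least $2^{-J}\ge1/(16n)$. Finally, $63/128>0.49$.

\paragraph{Part (d).}
Let $h(x)=d^{-1}\sum_{u,v}g_{uv}x_ux_v$, with independent standard Gaussian $g_{uv}$, and let $\varphi$ be the identity. The covariance of $h$ is $c(x,x')=(\langle x,x'\rangle/d)^2$. Draw $M=\lceil n^{1+\eta/2}\rceil$ further uniform points, which the method does not see. Since $d\ge n^5$, Hoeffding's inequality shows that with probability $1-o(1)$ any two of the $n+M$ points satisfy $|\langle x,x'\rangle|/d\le n^{-2}$.

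When the examples satisfy this bound, the Gram matrix of the vectors $x_i/\sqrt d$ has norm at most $1+1/n$. Hence $\sum_ic(x,x_i)\le1+1/n$ for every $x\in\mathcal X$. The covariance matrix of the labels differs from the identity by a matrix with absolute row sums at most $n^{-3}$. The posterior mean of $h(x)$ is therefore at most $(1+o(1))\max_i|y_i|$, uniformly in $x$. The posterior variance is at most $1$. Union bounds over the $n$ labels and the $n^{o(1)}$ designs show that, with probability $1-o(1)$, every design has
\[
h(\hat x)\le(1+o(1))\sqrt{2\log n}.
\]

The values at the further points are standard Gaussians with correlations at most $n^{-4}$. By Slepian's inequality, their maximum is at least $(1-o(1))\sqrt{2\log M}$ with probability $1-o(1)$. So with probability $1-o(1)$ one of these points beats the whole batch. The points are independent of $h$ and of the batch. Given that some design has rank below $n^{-1-\eta}$, they beat the batch with probability at most $Mn^{-1-\eta}=o(1)$. Such a design therefore exists with probability $o(1)$. \qed

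\end{document}
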